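\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Jac}{\operatorname{Jac}}

\begin{document}

\begin{center}
{\Large\bf Gain-independent accuracy for a family of extremum seeking laws:\\[.25em]
the unicycle model and higher dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study the extremum seeking laws $u=A(J)\sin(\omega t+\psi(J))$ for a unicycle with constant angular velocity $\Omega$, including the regime in which they cannot be averaged. For a rational ratio $\omega/\Omega>1$, a constant amplitude, and a strongly convex cost with Lipschitz gradient, we prove that every solution ends within distance $C\kappa A/\Omega$ of the minimizer. Here $\kappa$ is the condition number and $C$ depends only on $\omega/\Omega$. The strictly increasing, locally Lipschitz function $\psi$ is arbitrary, so neither the gain nor a monotone distortion of the sensor affects the bound. No such bound holds for rational $\omega/\Omega\le1$. Under a condition relating the amplitude to the gradient, the result extends to non-convex costs and to amplitudes whose logarithm is Lipschitz in $\psi$. It holds for all periodic trigonometric dithers with positive frequencies whose projections have simple zeros, which is possible up to dimension four. We show that it fails for a multi-frequency scheme of the standard type in dimension eight, and we construct a switched dither for which it holds in every dimension. The convergence time and the admissible speed of a moving target do depend on $\psi$.
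\end{abstract}

\section{Introduction}

Extremum seeking steers a system towards the minimum of a cost of which only the current value is measured. Many schemes multiply functions of this value by periodic dither signals and are analyzed by Lie bracket approximations \cite{Durr,SK,SD}. A large family of such laws was described in \cite{GZE}. Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer \cite{GMZME} applied it to a unicycle with constant angular velocity, a model used for source seeking in \cite{Zhang}. They proved practical stability for a quadratic cost when the frequency exceeds a threshold determined by Lie derivatives of the law. Their experiments were run at the low frequency $\omega=3$.

A Lie bracket approximation needs two quantities to change little during one dither period: the gradient of the cost and the value of the control function. The first requirement is geometric and says that the oscillation of the vehicle is small. The second limits the gain. It involves the scale of the unknown cost and the characteristic of the sensor, and for the bounded law of \cite{SK} it fails far from the minimum of any quadratic cost. The global results of Abdelgalil and Poveda \cite{AP} keep this requirement through global Lipschitz conditions, and assume a bounded gradient for the bounded law. Karafyllis and Krsti\'c \cite{KK} treat a scalar scheme without averaging theorems, but prove attractivity for small gains. Comparison-based methods \cite{JNR} are insensitive to monotone transformations of the cost, but have to compare values at different points.

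The first contribution of this paper is to remove the second requirement. We obtain ultimate bounds that are uniform over an infinite-dimensional class of memoryless laws and contain no derivative of the law. For the unicycle with a rational frequency ratio, such bounds exist exactly when $\omega>\Omega$. As a consequence, for strongly convex costs with Lipschitz gradient and zero minimum, the bounded law with vanishing amplitude tested in \cite{GMZME} is globally asymptotically stabilizing above one fixed frequency.

The second contribution is the method. The relation that defines the family of \cite{GZE} is a contact condition, and a dither with positive frequencies traces the boundary of a holomorphic disc. These two facts force a linear cost to decrease at any gain. The underlying principle, that a contact connection has holonomy of one sign around a disc, is known from Eliashberg and Thurston \cite{ET}; a special case is the Prytz planimeter \cite{FLT}. Our main work is to make it robust to the curvature of the cost, with a margin that does not depend on the law.

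The third contribution concerns higher dimensions. Positive frequencies alone do not suffice: a scheme with eight distinct frequencies has spurious periodic orbits at high gain, on non-convex costs of arbitrarily small curvature. A switched dither restores the uniform bound in every dimension.

Section~2 states the problem and the assumptions. Section~3 contains the descent lemmas and the stability theorems, and Section~4 gives examples. The two longer proofs are in the appendices.

\section{Problem Statement and Preliminaries}

\subsection{Problem statement}
We consider the unicycle
\begin{equation}\label{uni}
\dot x_1=u\cos\Omega t,\quad \dot x_2=u\sin\Omega t,\qquad
u=A(z)\sin\big(\omega t+\psi(z)\big),\quad z=J(x-\gamma(t)),
\end{equation}
where $\omega=k\Omega$ and $\gamma$ is the unknown Lipschitz path of a target. With $F=Ae^{i\psi}$ and $h(t)=e^{ikt}(\cos t,\sin t)^T$, this is a special case of
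\begin{equation}\label{sys}
\dot x=\Im\big(F(J(x-\gamma(t)))\,h(\Omega t)\big),\qquad x\in\mathbb R^n .
\end{equation}
The \emph{dither} $h:\mathbb R\to\mathbb C^n$ is always assumed to be bounded, piecewise continuous and periodic. Accordingly, $k>0$ is rational.

\begin{problem}
Find dithers for which the solutions of \eqref{sys} reach a neighborhood of the minimum whose size is bounded independently of $\psi$.
\end{problem}

\subsection{Notations}
The dot product is extended bilinearly to $\mathbb C^n$. We write $\mathbb D$ for the closed unit disc and $\Jac$ for the Jacobian determinant. Let $\mathcal P_d$ be the space of functions $g(t)=\sum_{j=1}^d a_je^{ijt}$. The \emph{primitive} of $g\in\mathcal P_d$ is the polynomial $G(z)=\sum_j a_jz^j/(ij)$, so that $\frac{d}{dt}G(e^{it})=g(t)$. For a real function $y$, put
\[
D(g,y)=\min_{\theta\in\mathbb R}\int_0^{2\pi}|g(t)|\,|e^{iy(t)}-e^{i\theta}|\,dt .
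\]
The sublevel sets of the cost are $\mathcal L_{\lambda,t}=\{x:J(x-\gamma(t))\le\lambda\}$. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Preliminaries}
We use the following assumptions.

\smallskip\noindent
(A1) $J$ has compact sublevel sets, $\min J=0$, and $\nabla J$ is $L$-Lipschitz.

\smallskip\noindent
(A2) $F$ is continuous on $[0,\infty)$. On $(0,\infty)$ we have $A>0$, the function $\psi$ is strictly increasing and locally Lipschitz, and for some $M\ge0$,
\[
|\ln A(z)-\ln A(z')|\le M|\psi(z)-\psi(z')|\quad\text{for all }z,z'>0 .
\]
Any constant amplitude is allowed, with $M=0$. If the sensor returns $\chi(J)$, where $\chi$ is strictly increasing and locally Lipschitz, then $F\circ\chi$ satisfies (A2) with the same $M$. An unknown minimal value is absorbed into the law in the same way.

\begin{definition}\label{def}
A dither $h$ is \emph{gain-independent} if for every $M\ge0$ there is $\varepsilon_0=\varepsilon_0(h,M)>0$ with the following property. Let (A1), (A2) hold, let $\Omega>0$ and $0<\lambda<\rho$, and assume that
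\begin{equation}\label{stroke}
L\,A(J(x))\le\varepsilon_0\,\Omega\,\|\nabla J(x)\|\qquad\text{whenever }\lambda\le J(x)\le2\rho .
\end{equation}
Then there are $\nu,T>0$ such that, if $\|\dot\gamma\|\le\nu$, every solution of \eqref{sys} with $J_0:=J(x(t_0)-\gamma(t_0))\le\rho$ satisfies
\[
x(t)\in\mathcal L_{2\max\{\lambda,J_0\},t}\ \text{ for }t\ge t_0,\qquad
x(t)\in\mathcal L_{2\lambda,t}\ \text{ for }t\ge t_0+T .
\]
\end{definition}

Condition \eqref{stroke} is the geometric requirement from the introduction, and it does not contain $\psi$. The numbers $\nu$ and $T$ may depend on all the data except $t_0$, $x(t_0)$ and $\gamma$.

Three classical facts will be used.
\begin{itemize}
\item \emph{McShane's theorem} \cite{McS}: a real Lipschitz function on a subset of a metric space extends with the same constant.
\item \emph{Whitney's theorem} \cite[Ch.~VI]{Stein}: suppose that a function $f$ and a vector field $v$ on a compact subset of $\mathbb R^n$ satisfy $|f|,\|v\|\le\sigma$, $\|v(a)-v(b)\|\le\sigma\|a-b\|$ and $|f(b)-f(a)-v(a)\cdot(b-a)|\le\sigma\|a-b\|^2$. Then $f$ has an extension $Q$ such that $|Q|$, $\|\nabla Q\|$ and the Lipschitz constant of $\nabla Q$ are at most $C(n)\sigma$.
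\item \emph{Hopf's lemma}: a non-constant harmonic polynomial has non-zero gradient wherever it attains its maximum or minimum over $\mathbb D$.
\end{itemize}

\section{Main results}

\subsection{Descent property of the family of controls}
For a linear cost $J(x)=\ell\cdot x$ and a fixed target, the variable $\xi=\int dJ/A(J)$ satisfies a scalar equation $\dot\xi=\Im(g\,e^{iY(\xi)})$, where $g=\ell\cdot h$ and $Y$ is increasing. We study this equation first. In this subsection, $Y:\mathbb R\to\mathbb R$ is any non-decreasing Lipschitz function. The constants in the statements do not depend on it.

\begin{lemma}\label{hol}
Let $\Gamma:\mathbb D\to\mathbb C$ be Lipschitz with $\Jac\Gamma\ge0$ a.e. Then every solution of $\dot\xi=\Im\big(e^{iY(\xi)}\frac d{dt}\Gamma(e^{it})\big)$ satisfies $\xi(2\pi)\le\xi(0)$.
\end{lemma}

\begin{proof}
First let $\Gamma$ and $Y$ be smooth, with no condition on $\Jac\Gamma$. In polar coordinates $re^{it}$, extend $\xi(t)=\xi(t,1)$ to $0\le r\le1$ by solving $\xi_r=\Im(e^{iY(\xi)}\Gamma_r)$. The function $p=\xi_t-\Im(e^{iY(\xi)}\Gamma_t)$ vanishes at $r=1$, and differentiation gives
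\[
p_r=Y'(\xi)\Re(e^{iY(\xi)}\Gamma_r)\,p+Y'(\xi)\,r\Jac\Gamma .
\]
Hence $\xi_t(t,0)=p(t,0)\le C\int_0^1(\Jac\Gamma)^-r\,dr$, where the minus sign denotes the negative part. The radial flows at $t=0$ and $t=2\pi$ are the same increasing Lipschitz map. Therefore
\[
\xi(2\pi)-\xi(0)\le C\int_{\mathbb D}(\Jac\Gamma)^-,
\]
where $C$ depends only on the Lipschitz constants of $\Gamma$ and $Y$.

In general, extend $\Gamma$ to a Lipschitz map of the plane and mollify $\Gamma$ and $Y$. The right-hand side tends to zero by dominated convergence. The derivatives of the boundary curves converge weakly-$*$, so the solutions converge uniformly by the Arzel\`a--Ascoli theorem and uniqueness.
\end{proof}

\begin{lemma}\label{ext}
There is $\delta_0=\delta_0(d)>0$ with the following property. Let $0\ne g\in\mathcal P_d$ have primitive $G$, and let $P$ be Lipschitz and $2\pi$-periodic with $|\dot P|\le\delta_0|g|$. Then $e^{it}\mapsto G(e^{it})+P(t)$ has a Lipschitz extension to $\mathbb D$ with non-negative Jacobian.
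\end{lemma}

\begin{proof}
Let $\varrho$ be the path metric on $\mathbb D$ with length element $|G'||dz|$, and write $G'=g_*\prod_j(z-z_j)$. For boundary points $a,b$, put $r=|a-b|$, $r_j=|a-z_j|$ and $\Pi=|g_*|\prod_j(r+r_j)$. The shorter boundary arc from $a$ to $b$ has $\varrho$-length at most $\pi r\Pi/2$.

Every path from $a$ to $b$ meets each circle $|z-a|=s$, $0<s<r$, on which $|G'|\ge|g_*|\prod_j|s-r_j|$. For a set of $s$ of measure at least $r/2$, all $|s-r_j|$ are at least $r/(4d)$, and then $r+r_j\le(8d+1)|s-r_j|$. Thus $\varrho(a,b)\ge(8d+1)^{-d}r\Pi/2$.

It follows that $P$ is $C(d)\delta_0$-Lipschitz with respect to $\varrho$. Extend its real and imaginary parts by McShane's theorem. For small $\delta_0$, the differential of the extension has norm at most $|G'|/2$ a.e. The differential of $G$ is a rotation multiplied by $|G'|$, so $\Jac(G+P)\ge0$.
\end{proof}

The next lemma admits an error term. Its integral is compared with the actual variation of the phase, which allows small and large gains to be treated together.

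\begin{lemma}\label{rob}
For $d\in\mathbb N$ and $K\ge1$ there are $\delta_1,c_1>0$ with the following property. Let $g\in\mathcal P_d$, $|g|\le K$ and $|g(0)|\ge1/K$. Suppose that on $[0,2\pi]$
\begin{equation}\label{pert}
\dot\xi=\Im(ge^{iy})+\eta,\qquad y=Y(\xi),
\end{equation}
where $D:=D(g,y)>0$, $|\eta|\le\delta_1|g|$ and $\int_0^{2\pi}\eta\,dt\le\delta_1D$. Then $a=\xi(0)-\xi(2\pi)$ and $b=y(0)-y(2\pi)$ satisfy $a>0$ and $a+b\ge c_1D$.
\end{lemma}

\begin{proof}
(i) We show that $a>0$ whenever the assumptions hold with $\delta=\delta_0/10$ in place of $\delta_1$. Let $\eta_1=\eta+\sigma|g|$, with $\sigma>0$ so small that $|\eta_1|\le2\delta|g|$ and $\int\eta_1\le2\delta D$. We look for a periodic $P$ with
\[
\dot P=(i\eta_1+8\delta|g|\zeta)e^{-iy},\qquad |\zeta(t)|\le1,\quad\Im\zeta(t)\ge0 .
\]
The possible values of $\int\dot P$ form a compact convex subset of $\mathbb C$. Fix $\theta$ and put $D_\theta=\int|g||e^{iy}-e^{i\theta}|\ge D$. The minimum of $\Im(\zeta e^{i\phi})$ over the upper half-disc is $-|\sin\phi|$ if $\cos\phi\ge0$, and $-1$ otherwise. In both cases it is at most $-|e^{i\phi}-1|/2$. Hence some admissible $\zeta$ gives
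\[
\Im\Big(e^{i\theta}\int\dot P\Big)\le\int\eta_1\cos(\theta-y)-4\delta D_\theta\le2\delta D+2\delta D_\theta-4\delta D_\theta\le0 .
\]
So no line strictly separates the set from zero, and a periodic $P$ exists. It satisfies $|\dot P|\le\delta_0|g|$ and $\dot\xi\le\Im((g+\dot P)e^{iY(\xi)})-\sigma|g|$. Lemmas~\ref{hol} and~\ref{ext} and the comparison principle give $\xi(2\pi)<\xi(0)$.

(ii) Suppose that $a+b<c_1D$. Below we choose first $\beta$, then $\delta_1$, then $c_1$ sufficiently small; note that $D\le4\pi K$. Put $v=\Im(g(0)e^{iy(0)})$.

If $v\ge-\beta$, continue $\xi$ beyond $2\pi$ with constant slope $v+2\beta$ until it reaches $\xi(0)$. This takes a time $\tau\le a/\beta$, during which \eqref{pert} holds with $|\eta|\le2\beta+C(b+\tau)$.

If $v<-\beta$, then $\dot\xi\le-\beta/2$ as long as $t\le2a/\beta$ and $\xi$ lies in a small neighborhood of $[\xi(2\pi),\xi(0)]$. Thus $\xi(\tau)=\xi(2\pi)$ for some $\tau\le2a/\beta$.

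In either case $\xi$ has equal values at the ends of an interval $I$, namely $[0,2\pi+\tau]$ or $[\tau,2\pi]$. Fix $r=r(d,K)\in(0,1)$ with $|g|\ge1/(2K)$ on $[-2r,2r]$. Let $\varphi:[0,2\pi]\to I$ be the homeomorphism which is the identity on $[r,2\pi-r]$ and affine on the two remaining intervals. Then $|\dot\varphi\,g\circ\varphi-g|\le C\tau|g|$. Therefore $\xi\circ\varphi$ solves \eqref{pert} with an error $\hat\eta$, and
\[
|\hat\eta|\le C(\delta_1+\beta+b+\tau)|g|,\qquad\int\hat\eta\le\delta_1D+C\tau,\qquad D(g,y\circ\varphi)\ge D-C\tau .
\]
Since $\tau\le2c_1D/\beta$, part (i) applies. This contradicts the equality of the end values.
\end{proof}

\subsection{Stability conditions}

\begin{theorem}\label{main}
Let $h(t)=\sum_jh_je^{i\omega_jt}$ be a finite sum with $h_j\in\mathbb C^n$. Assume that:\\
$(B1)$ the frequencies $\omega_j$ are positive and commensurate;\\
$(B2)$ for every $\ell\in\mathbb R^n\setminus\{0\}$, the functions $\ell\cdot h$ and $\ell\cdot\dot h$ have no common real zero.\\
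Then $h$ is gain-independent.
\end{theorem}

Appendix~A contains the proof. A common zero imposes four real linear conditions on $\ell$, so (B2) requires $n\le4$. For two distinct frequencies, (B2) holds exactly when the real and imaginary parts of $h_1,h_2$ span $\mathbb R^n$. This covers the usual planar scheme with one frequency per coordinate, as well as schemes in $\mathbb R^3$ and $\mathbb R^4$.

\begin{theorem}\label{unithm}
For rational $k>0$, the dither of the unicycle \eqref{uni} is gain-independent if and only if $k>1$. For $k\le1$ there are laws with constant amplitude, satisfying (A2), that have unbounded solutions for $J=\|x\|^2$ and $\gamma=0$.
\end{theorem}

\begin{proof}
We have $h=\frac12(1,-i)^Te^{i(k+1)t}+\frac12(1,i)^Te^{i(k-1)t}$, so Theorem~\ref{main} applies for $k>1$. For the converse, take $A=\Omega=1$. Then \eqref{stroke} holds for large $\lambda$ and all $\rho$, and it suffices to find unbounded solutions.

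If $k=1$, take $\psi=\frac14\tanh z$. Then $\dot x_2\ge\sin^2t-\frac14$, and $x_2\to\infty$.

If $k<1$, take $\psi=\ln(1+z)$ and let $T_h$ be a period of $h$. Start from $r\ell$, where $\|\ell\|=1$ and $r$ is large. Put $g=e^{i\psi(r^2)}\ell\cdot h$ and $Z(t)=\int_0^tg$. On $[0,T_h]$, the phase differs from its initial value by $\frac2r\Im Z+O(r^{-2})$. Hence the displacement over one period is $\Delta x=O(1/r)$, and
\[
\ell\cdot\Delta x=\frac2r\oint\Im Z\,d(\Re Z)+O(r^{-2})=-\frac{T_h}{4r}\Big(\frac1{k+1}+\frac1{k-1}\Big)+O(r^{-2}).
\]
So $J$ grows by $T_hk/(1-k^2)+O(1/r)$ in each period, and all solutions that start sufficiently far away are unbounded.
\end{proof}

\begin{corollary}\label{cor}
Consider \eqref{uni} with rational $k>1$ and $\gamma=0$. Let (A1), (A2) hold, and let $J$ be $\mu$-strongly convex with minimizer $x^*$.\\
(a) If $A$ is constant, then for all $A,\Omega>0$, all $\psi$ and all initial conditions,
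\[
\limsup_{t\to\infty}\|x(t)-x^*\|\le C(k)\,\frac L\mu\,\frac A\Omega .
\]
(b) If $A(z)^2\le2\mu(\varepsilon_0\Omega/L)^2z$ for all $z>0$, then $x^*$ is globally uniformly asymptotically stable.
\end{corollary}

\begin{proof}
We have $\|\nabla J\|^2\ge2\mu J\ge\mu^2\|x-x^*\|^2$. In case (a), condition \eqref{stroke} holds with $\lambda=L^2A^2/(2\mu\varepsilon_0^2\Omega^2)$ and every $\rho$, which gives $C(k)=\sqrt2/\varepsilon_0$. In case (b), it holds for all $0<\lambda<\rho$.
\end{proof}

\begin{remark}
The order $A/\Omega$ in (a) is optimal. If $\psi$ is nearly constant, the motion over each period is close to a closed curve with diameter of this order. The same example shows that $T$ and $\nu$ in Definition~\ref{def} cannot be uniform in $\psi$.
\end{remark}

Lemma~\ref{hol} handles linear costs under (B1) alone. For nonlinear costs, however, (B2) cannot be omitted. In the next statement, coordinates are labelled by their frequencies.

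\begin{theorem}\label{neg}
The dither of the following scheme in $\mathbb R^8$ is not gain-independent:
\begin{equation}\label{eight}
\dot x_j=\sin(jt+y),\ \ j\in\{2,4,5,6,8,10\};\qquad \dot x_j=\cos(jt+y),\ \ j\in\{7,9\},
\end{equation}
where $y=\psi(J(x))$. The property fails already for affine functions $\psi$, a fixed target, and (not necessarily convex) costs with a single critical point.
\end{theorem}

The example is constructed in Section~4.2. It uses small loops in a plane tangent to a level set. Such loops are excluded if the system moves along one line at a time.

\begin{theorem}\label{switch}
Let $n\ge1$, and let $e_1,\dots,e_{145n}\in\mathbb R^n$ be unit vectors, any $n$ of which are linearly independent. Let $h$ run periodically through $145n$ blocks. The $j$-th block consists of four slots of length $2\pi$, on which $h(t)=i^{\,l}e^{it}e_j$ for $l=0,1,2,3$, respectively. Then $h$ is gain-independent.
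\end{theorem}

This is proved in Appendix~B. The proof weighs progress in some directions against bounded losses in the others, as is also done for sliding mode search in \cite{Cyc}. Corollary~\ref{cor} holds for this dither too, with the same proof and with constants depending on the dither.

\section{Examples}

\subsection{Control laws for the unicycle}
The controls of \cite{GMZME} have the form $\sqrt{\vartheta\alpha\omega}\,(F_1\cos\omega t+F_2\sin\omega t)$, where $F_1'F_2-F_1F_2'=1$, $\alpha=4(1-k^{-2})$, and $k\ge2$ is an integer. In our notation this means $A^2\psi'=\vartheta\alpha\omega$. Assumption (A2) does not tie the amplitude to the gain in this way.

The bounded law $u=U\sin(\omega t+KJ)$ of \cite{SK} satisfies (A2) with $M=0$. By Corollary~\ref{cor}(a), its ultimate error is at most $C(k)LU/(\mu\Omega)$ for every $K>0$, every frequency, and every sensor characteristic $\chi$ as in Section~2.3. The law of \cite{SD}, with $A=\sqrt{\alpha\omega z}$ and $\psi=\ln z$, satisfies (A2) with $M=1/2$.

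The law that performed best in the experiments of \cite{GMZME} is
\[
A(z)^2=\alpha\omega\,\frac{1-e^{-z}}{1+e^z},\qquad\psi(z)=e^z+2\ln(e^z-1).
\]
Here $A\psi'$ grows exponentially, so no fixed frequency justifies averaging on the whole plane. On the other hand,
\[
|(\ln A)'|=\frac12\Big|\frac1{e^z-1}-\frac{e^z}{1+e^z}\Big|\le\frac{\psi'}4,\qquad A(z)^2\le\frac{\alpha\omega}2\min\{z,1\}.
\]
By Corollary~\ref{cor}(b) with $M=1/4$, this bounded law is globally asymptotically stabilizing as soon as $\Omega\ge\alpha kL^2/(4\mu\varepsilon_0^2)$.

The law $F_1=z$, $F_2=1$ satisfies the inequality in (A2) only on bounded intervals, and we make no global claim for it.

\subsection{A spurious periodic orbit}
\begin{proof}[Proof of Theorem~\ref{neg}]
We first choose an orbit and then fit a cost to it. Let $\Phi_0(\tau)=\max\{-3\pi,\min\{\tau,3\pi\}\}$, and let $\Phi$ be a smooth odd function, uniformly close to $\Phi_0$ and equal to it for $|\tau|\ge4\pi$. For small $\delta>0$, define $\phi(t)=\Phi(t/\delta)$ on $[-\pi/2,\pi/2]$ and $\phi(t+\pi)=\phi(t)+6\pi$. Then $y=\phi-6t$ is odd and $\pi$-periodic.

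Let $x(t)$ be given by \eqref{eight} with this $y$ and $x(0)=0$. It is $2\pi$-periodic, since the sines are odd and the cosines change sign under $t\mapsto t+\pi$. Also $c\le\|\dot x\|\le C$ and $\|\ddot x\|\le C/\delta$. We claim that
\begin{equation}\label{chord}
\|x(t)-x(t')\|\ge c\delta|t-t'|\qquad\text{for }|t-t'|\le\pi .
\end{equation}
Outside the windows $\operatorname{dist}(t,\pi\mathbb Z)\le4\pi\delta$, we have $(\dot x_5,\dot x_7)=(\sin t,-\cos t)$. This proves \eqref{chord} if the interval between $t$ and $t'$ meets no window, or if $|t-t'|\ge T_0\delta$ with a large absolute constant $T_0$. By symmetry, it remains to consider times $t=\delta\tau$ with $|\tau|\le T_0+4\pi$. There
\[
\dot x_7+i\dot x_6=e^{i\Phi}+O(\delta),\qquad
\frac{\dot x_7-\dot x_9}{2\delta}+i\,\frac{\dot x_6-\dot x_5}{\delta}=\tau e^{i\Phi}+O(\delta).
\]
Consider the regular $C^1$ curve $\tau\mapsto\int_0^\tau(1,s)e^{i\Phi_0(s)}ds$ in $\mathbb C^2$. Its first component traces a line and a circle tangent to it. This component takes equal values at $a<b$ only if $a,b\in[-3\pi,3\pi]$ and $b-a\in2\pi\mathbb Z$. In that case $\int_a^bse^{is}ds=-i(b-a)e^{ia}\ne0$. So the curve is injective, hence bi-Lipschitz on $|\tau|\le T_0+4\pi$. This persists under uniformly small changes of the velocity, and \eqref{chord} follows.

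Define the unit vector $\ell$ by $\sqrt{70}\,\ell\cdot x=x_2-4x_4+6x_6-4x_8+x_{10}$. Then $\sqrt{70}\,\ell\cdot\dot x=16\sin^4t\,\sin\phi$, which vanishes outside the windows. For sufficiently large $B$ and $R$, the function
\[
f(t)=\frac{y(t)}B-\ell\cdot x(t)-\frac{\|x(t)\|^2}{2R}
\]
therefore satisfies $|f|+|\dot f|\le C\delta^4$ and $|\ddot f|\le C\delta^3$. Put $v=\dot f\dot x/\|\dot x\|^2$. Then $\|v\|\le C\delta^4$, $\|\dot v\|\le C\delta^3$, and
\[
|f(t')-f(t)-v(t)\cdot(x(t')-x(t))|\le C\delta^3|t-t'|^2 .
\]
By \eqref{chord}, Whitney's theorem applies on the orbit with $\sigma=C\delta$. After a cut-off, the extension $Q$ is supported in a fixed ball. Set
\[
J(x)=\frac{\|x+R\ell\|^2}{2R}+Q(x),\qquad\psi(z)=B\Big(z-\frac R2\Big).
\]
Then $\psi(J(x(t)))=y(t)$, so $x(t)$ is a periodic solution of the closed loop, with $J$ close to $R/2$. The cost satisfies (A1) with $L\le C\delta$, its only critical point is $-R\ell$, and $\|\nabla J\|\ge1/2$ wherever $J\ge R/8$. Given any $\varepsilon_0$, condition \eqref{stroke} holds for small $\delta$ with $\lambda=R/8$ and $\rho=R$. Yet the solution never reaches $\{J\le2\lambda\}$.
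\end{proof}

\section*{Conclusions}
For the unicycle with a rational frequency ratio, the inequality $\omega>\Omega$ is necessary and sufficient for an ultimate bound that is uniform in the gain and in the sensor characteristic. In higher dimensions this property can fail for sinusoidal dithers, but it can always be achieved by switching. Our constant $\varepsilon_0$ comes from a compactness argument and is not explicit. Irrational frequency ratios and noisy measurements are not covered.

\section*{Appendix A. Proof of Theorem~\ref{main}}

\textit{Step 0. Reduction and normalization.}
This step applies to any dither. It suffices to prove the following property for $\gamma=0$.

\smallskip\noindent
(P) If $\lambda\le J(x^0)\le\rho$ and $x(t_0)=x^0$, then there is $t_1>t_0$ such that $J(x(t_1))<J(x^0)$, and $\frac12J(x^0)<J(x(t))<2J(x^0)$ on $[t_0,t_1]$.

\smallskip
Indeed, $x-\gamma$ satisfies the same equation with the disturbance $-\dot\gamma$, and the right-hand side is locally Lipschitz in $x$ where $J>0$. By continuous dependence, periodicity and compactness, (P) persists for $\|\dot\gamma\|\le\nu$ with some $\nu>0$. Moreover, $t_1-t_0$ can be bounded above and the decrease of the cost bounded below, uniformly in the initial data. By iteration, the solution reaches $\mathcal L_{\lambda,t}$ in a bounded time, while the cost stays below $2\max\{\lambda,J_0\}$. If the cost exceeds $\lambda$ at a later time, apply (P) at the last preceding time when it was equal to $\lambda$. This gives the bound $2\lambda$.

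To \emph{normalize at} $x^0$, rescale time so that $\Omega=1$, and then shift and rescale $x$ and $J$ so that
\[
x^0=0,\qquad J(0)=0,\qquad A(0)=1,\qquad\ell:=\nabla J(0),\quad\|\ell\|=1 .
\]
This preserves $M$. By \eqref{stroke}, the gradient becomes $\varepsilon$-Lipschitz with $\varepsilon\le\varepsilon_0$. The original cost satisfies $\|\nabla J\|^2\le2LJ$. Hence a change of the normalized cost by at most $C$ changes the original cost by a factor between $1-2C\varepsilon$ and $1+2C\varepsilon$. For small $\varepsilon_0$, the two-sided bound in (P) thus holds as long as the normalized solution stays in a ball whose radius depends only on $h$ and $M$.

In the rest of this appendix we may assume, after a further change of the time unit, that the components of $h$ belong to $\mathcal P_d$.

\medskip\noindent
\textit{Step 1. A priori bounds.}
Put $y=\psi(J(x(t)))$ and $\xi=\int_0^{J(x(t))}dz/A(z)$. Then $y=Y(\xi)$ with $Y$ strictly increasing and locally Lipschitz, and
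\begin{equation}\label{scalar}
\dot\xi=\Im(\tilde ge^{iy}),\qquad\tilde g(t)=\nabla J(x(t))\cdot h(t).
\end{equation}
Comparison with constant functions gives the following barrier property.

\smallskip\noindent
(Q) If $\Im(\tilde g(t)e^{i\theta})\le0$ on a time interval, then on this interval $y$ cannot cross the levels $\theta+2\pi\mathbb Z$ upwards, nor the levels $\theta+\pi+2\pi\mathbb Z$ downwards.

\smallskip
In particular, the oscillation of $y$ is at most $2\pi$ while $\tilde g$ stays in a closed half-plane bounded by a line through zero. It is at most $5\pi/4$ while $\tilde g$ stays in a sector of opening $\pi/4$.

By (B2) and compactness, there are $c_0,r_0>0$, depending only on $h$, with the following property. On each interval of length $r_0$, there is $\theta$ such that one of the functions $\Re(e^{i\theta}\ell\cdot h)$, $\Re(e^{i\theta}\ell\cdot\dot h)$ is at least $c_0$. Put $R=4\pi\lceil2\pi/r_0\rceil+1$.

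As long as $t\le t_0+2\pi$ and $|y(t)-y(t_0)|\le R$, assumption (A2) gives $A\le e^{MR}$. So $\tilde g-\ell\cdot h$ has supremum norm and Lipschitz constant at most $C\varepsilon$. For small $\varepsilon$, the function $\Re(e^{i\theta}\tilde g)$ is then positive or strictly increasing on each of the above intervals, and the oscillation of $y$ there is at most $4\pi$. Hence the bound $R$ is never attained, and on $[t_0,t_0+2\pi]$ we have
\begin{equation}\label{apriori}
|y(t)-y(t_0)|\le R,\qquad e^{-MR}\le A\le e^{MR},\qquad\|x(t)\|\le C .
\end{equation}

\medskip\noindent
\textit{Step 2. The one-period estimate and a comparison polynomial.}
Let $2h_*=\min_{\|\ell\|=1}\max_t|\ell\cdot h(t)|>0$. Denote by $\Delta J$ and $\Delta y$ the \emph{decreases} of $J$ and $y$ over $[t_0,t_0+2\pi]$. We claim that there are $\varepsilon_1,C_1>0$, depending only on $h$ and $M$, such that
\begin{equation}\label{period}
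\varepsilon\le\varepsilon_1,\ \ |\ell\cdot h(t_0)|\ge h_*\quad\Longrightarrow\quad
\Delta J>0,\ \ \|x(t_0+2\pi)\|\le C_1(\Delta J+\Delta y).
\end{equation}
Suppose not, and take normalized counterexamples with $\varepsilon_1=1/m$ and $C_1=m$. Since $\Delta J$ and $\Delta y$ have the same sign, \eqref{apriori} implies
\begin{equation}\label{nodrop}
\limsup_{m\to\infty}\Delta y_m\le0 .
\end{equation}
Shift the initial times to zero, and write $g^0_m\in\mathcal P_d$ for the shifted functions $\ell_m\cdot h$. We pass to subsequences freely, and the constants in Steps 2--4 may depend on the subsequence. Both $g^0_m$ and $\tilde g_m$ converge in the Lipschitz norm on $[0,2\pi]$ to some $g\in\mathcal P_d$. This function has $|g(0)|\ge h_*$, and it has fewer than $d$ zeros $s_j\in(0,2\pi)$, all of them simple.

In a fixed neighborhood of $s_j$, the function $\Re(\tilde g_m/\dot g(s_j))$ has derivative at least $1/2$ and a zero $s_{j,m}\to s_j$. Thus $|\tilde g_m(t)|\ge c|t-s_{j,m}|$ there. By interpolation, choose $q_m\in\mathcal P_d$ with $q_m\to0$ such that $g_m=g^0_m+q_m$ agrees with $\tilde g_m$ at every $s_{j,m}$. Then $|\tilde g_m-g_m|\le o(1)|\tilde g_m|$ on $[0,2\pi]$, and therefore
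\begin{equation}\label{eta}
\dot\xi_m=\Im(g_me^{iy_m})+\eta_m,\qquad|\eta_m|\le o(1)|g_m| .
\end{equation}

Put $D_m=D(g_m,y_m)$. For large $m$ we have $D_m>0$. Otherwise $y_m$ and $\xi_m$ would be constant, so that $\Im(\tilde g_me^{iy_m})\equiv0$. This is impossible, because $\int(\Im(e^{i\theta}g))^2=\frac12\int|g|^2$ for every $\theta$.

\medskip\noindent
\textit{Step 3. Exclusion of phase jumps.}
We show that there are $\theta_m$ with
\begin{equation}\label{L1}
\int_0^{2\pi}|y_m-\theta_m|\,dt\le CD_m .
\end{equation}
The difficulty is that $D_m$ does not detect jumps of $y_m$ by $2\pi$, and its weight is small near the zeros of $g$.

If $D_m\not\to0$, then \eqref{L1} follows from \eqref{apriori} along a subsequence. Let $D_m\to0$, and choose a minimizer $\theta_m$ in the definition of $D_m$ within distance $\pi$ of $y_m(0)$. Subtracting it from the phase and multiplying the dither by $e^{i\theta_m}$, we may assume $\theta_m=0$. This only rotates the limit $g$. Now $e^{iy_m}\to1$ a.e., and $\xi_m$ converges uniformly to $\Im G(e^{it})$ plus a constant, where $G$ is the primitive of $g$.

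Near any point where $g\ne0$, the oscillation of $y_m$ is at most $5\pi/4$ for large $m$, by (Q). Hence $y_m\to2\pi N$ a.e., where $N$ is an integer-valued function that is constant on each component of $[0,2\pi]\setminus\{s_j\}$.

Regard $N$ as a function on the circle. It has no upward jump at $t=0$. Indeed, let $N_-$ be its value just before $2\pi$. By (Q) and the periodicity of $g$, the interval $(2\pi N_-,2\pi N_-+2\pi)$ contains a fixed interval of levels that cannot be crossed upwards near $t=2\pi$ or near $t=0$. By \eqref{nodrop}, this interval is not crossed in passing from $y_m(2\pi)$ to $y_m(0)$ either. So $N$ can jump upwards only at zeros of $g$.

Suppose that $N$ is not constant. Since $y_m$ is an increasing function of $\xi_m$, we can add a constant to $G$ so that $\Im G\ge0$ on the arcs where $N$ is maximal, and $\Im G\le0$ on the other arcs. The curve $G(e^{it})$ meets the real axis finitely often, and each of its upward crossings is an upward jump of $N$.

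Let $r_*$ be the rightmost point at which this curve crosses the real axis. Its winding number about real points $r>r_*$ not on the curve is zero. By the argument principle, $G$ omits these values in $\mathbb D$. The winding number just to the left of $r_*$ is non-negative, so at least one crossing at $r_*$ is upward. It occurs at a zero $s_j$ of $g$. Since $\Im G$ changes sign there, $\dot g(s_j)$ is real. Locally,
\[
G(e^{i(s_j+\zeta)})=r_*+\tfrac12\dot g(s_j)\,w(\zeta)^2,\qquad w(\zeta)=\zeta+O(\zeta^2),
\]
with $w$ holomorphic. If $\dot g(s_j)<0$, then the points $\zeta=w^{-1}(is)$ with small $s>0$ correspond to interior points of $\mathbb D$ at which $G$ takes the omitted values. Thus $\dot g(s_j)>0$.

Consequently, near $s_j$, the function $\Re\tilde g_m$ is first negative and then positive. Let $N_-$ now be the value of $N$ just before $s_j$, and start from a nearby earlier time at which $y_m\to2\pi N_-$. By (Q), we have $y_m\le2\pi N_-+\pi/2$ until the change of sign, and $y_m\le2\pi N_-+3\pi/2$ afterwards. This contradicts the upward jump. So $N$ is constant, and we may take $N=0$.

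By Hopf's lemma, each value $\Im G(e^{is_j})$ lies strictly between the minimum and the maximum of $\Im G$. Hence there are a neighborhood $V$ of the zeros of $g$ and intervals $I_\pm$ outside $V$ such that, for large $m$,
\[
\sup_{I_-}\xi_m\le\inf_V\xi_m\le\sup_V\xi_m\le\inf_{I_+}\xi_m .
\]
The same inequalities hold for $y_m$, so $\sup_V|y_m|\le C\int_{I_-\cup I_+}|y_m|$. Outside $V$ we have $|g_m|\ge c$ and $|y_m|\le5\pi/4+o(1)$, hence $|y_m|\le C|g_m||e^{iy_m}-1|$. This proves \eqref{L1}.

\medskip\noindent
\textit{Step 4. Decrease of the cost.}
We omit the index $m$. In \eqref{L1} we may take $\theta$ in the range of $y$. Let $F_*=A_*e^{i\theta}$ be the corresponding value of the law. By (A2), \eqref{apriori} and \eqref{L1},
\[
\int_0^{2\pi}\big(|F-F_*|+|A^{-1}-A_*^{-1}|\big)\,dt\le CD .
\]
Since $h$ has zero mean, this gives $\|x(2\pi)\|\le CD$. The error in \eqref{eta} equals
\[
\eta=A^{-1}(\nabla J(x)-\ell)\cdot\dot x-\Im(qe^{iy}).
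\]
Here $q$ has zero mean, and
\[
\Big|\int_0^{2\pi}(\nabla J(x)-\ell)\cdot\dot x\,dt\Big|=|J(x(2\pi))-\ell\cdot x(2\pi)|\le\frac\varepsilon2\|x(2\pi)\|^2 .
\]
Replacing $A$ by $A_*$ and $y$ by $\theta$, we find $|\int\eta|\le C(\varepsilon+\max|q|)D=o(D)$.

Extend $Y$ by constants outside the range of $\xi$. For large $m$, Lemma~\ref{rob} and \eqref{apriori} yield $\Delta J>0$ and $\Delta J+\Delta y\ge cD\ge c\|x(2\pi)\|$. This contradicts the choice of the counterexamples and proves \eqref{period}.

\medskip\noindent
\textit{Step 5. Proof of (P).}
Normalize at $x^0$, choose $t_*\in(t_0,t_0+2\pi]$ with $|\ell\cdot h(t_*)|\ge2h_*$, and let $x^j=x(t_*+2\pi(j-1))$ for $j\ge1$. We show by induction that \eqref{period}, after normalization at $x^j$, applies as long as $J(x^1),\dots,J(x^j)\ge0$.

Suppose it applies at $x^1,\dots,x^{j-1}$. Then $0\le J(x^j)\le\dots\le J(x^1)$. By \eqref{apriori}, the amplitudes at all these points lie in $[e^{-MR},e^{MR}]$. The gradients at the earlier points are close to $\ell$, so the normalizations differ by bounded factors. Summing \eqref{period}, we obtain
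\[
\sum_{l<j}\|x^{l+1}-x^l\|\le C\big(J(x^1)+\psi(J(x^1))-\psi(0)\big)\le C,
\]
with $C$ independent of $j$. Hence $\|\nabla J(x^j)-\ell\|\le C\varepsilon$. For small $\varepsilon_0$, both assumptions of \eqref{period} hold at $x^j$, which completes the induction.

If $J(x^j)\ge0$ for all $j$, then $x^j$ converges to a fixed point of the period map. Estimate \eqref{period} applies at this point too, which contradicts $\Delta J>0$. So $J(x^j)<0$ for some first $j$. Until that time the solution stays in a ball whose radius depends only on $h$ and $M$. This proves (P). \hfill$\blacksquare$

\section*{Appendix B. Proof of Theorem~\ref{switch}}

We use the normalization of Appendix~A. Constants depend only on $h$ and $M$.

\medskip\noindent
\textit{Step 1. A priori bounds.}
During a slot, the system moves along a line with coordinate $s$, and $\dot s=A\sin(t+l\pi/2+y)$, where $A$ and $y$ are functions of $s$. For each time interval of length $2\pi/3$, there are levels of $y$, spaced by $\pi$, at which $\dot s$ has a strict sign throughout the interval, and these signs alternate.

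If $y$ changes by more than $2\pi$ in such an interval, it reaches two consecutive levels, first at a point $s_1$ and then at a point $s_2$. Say $\dot s>0$ at $s_1$. The solution cannot return across $s_1$, so it first reaches $s_2$ from the left. But $\dot s<0$ at $s_2$, a contradiction.

Thus the oscillation of $y$ is at most $6\pi$ per slot and $24\pi$ per block. Over one period we get $c\le A\le C$, and the solution stays in a fixed ball on which $\|\nabla J-\ell\|\le C_2\varepsilon$.

\medskip\noindent
\textit{Step 2. Losses over a period.}
Start at the beginning of a period, and suppose that the cost at its end is not smaller than the initial value $0$. Call block $j$ \emph{flat} if $|\ell\cdot e_j|\le C_2\varepsilon$, and \emph{steep} if $|\ell\cdot e_j|\ge c_2$. By linear independence and compactness, $c_2>0$ can be chosen so that at most $n-1$ blocks are not steep, for any unit vector $\ell$. We take $C_2\varepsilon<c_2/2$.

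In a block that is not flat, $J$ is strictly monotone along the line. Orient $s$ uphill and put $\xi=\int ds/A$. Then $y$ is an increasing function of $\xi$, and in each slot
\[
\dot\xi=\sin\phi,\qquad\phi=t+l\pi/2+y+\theta_j,\qquad\theta_j\in\{0,\pi\}.
\]
By Lemma~\ref{hol}, such a slot does not increase $J$. During a flat slot, $J$ varies by at most $C\varepsilon$. Hence the values of $J$ at the ends of all slots, and throughout the flat slots, lie in an interval $I=[-C_3\varepsilon,C_3\varepsilon]$. Put
\[
\sigma=\min\{1,\psi(C_3\varepsilon)-\psi(-C_3\varepsilon)\}>0 .
\]
On a flat slot, $F$ varies by at most $C\sigma$ and $h$ has zero mean. So the net displacement is at most $C\sigma$, and the flat slots together increase $J$ by at most $C\varepsilon\sigma$.

\medskip\noindent
\textit{Step 3. Decrease of the cost.}
The flat blocks raise $y$ by at most $24\pi(n-1)$ in total, and there are at least $144n$ steep blocks. Thus some steep block lowers $y$ by at most $\pi/6$. The initial values of $\phi$ in its four slots leave no gap longer than $2\pi/3$ on the circle. One of them, $\phi_0$, therefore lies in $[\pi/6,5\pi/6]$ modulo $2\pi$. In that slot, with time counted from its start,
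\begin{equation}\label{slot}
\xi(t)-\xi(0)=\cos\phi_0-\cos\phi(t)-W(t),\qquad W(t)=\int_0^t|\sin\phi|\,|\dot y|\,dt' .
\end{equation}
Here we used that $\dot y$ and $\dot\xi$ never have opposite signs. Since $2\pi\le\phi(2\pi)\le2\pi+\phi_0$, we get $\xi(0)-\xi(2\pi)\ge W(2\pi)$.

Suppose that $W(2\pi)\le1/20$. As $\phi$ takes the values $\pi$ and $2\pi$, formula \eqref{slot} shows that $\xi$ sweeps the whole interval $|\xi-\xi(0)|\le1/20$. It also shows that $|\cos\phi|\le\sqrt3/2+1/10$ on this interval, so $|\sin\phi|\ge1/4$ there. The block is steep, so the corresponding values of $J$ cover $I$ for small $\varepsilon$. Hence $W(2\pi)\ge\sigma/4$.

In all cases $W(2\pi)\ge\sigma/20$, and this slot lowers $J$ by at least $c\sigma$. For small $\varepsilon_0$ this exceeds the loss $C\varepsilon\sigma$, contrary to the supposition in Step~2. Therefore the period map strictly decreases $J$ at every point where the inequality in \eqref{stroke} holds.

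\medskip\noindent
\textit{Step 4. Proof of (P).}
Return to the original cost. Within one period, it changes by a factor between $1-C\varepsilon_0$ and $1+C\varepsilon_0$. At the first period start after $t_0$, either $J<J(x^0)$, or the state lies in the compact set $\{J(x^0)\le J\le\frac32J(x^0)\}$. On this set the period map decreases $J$ by at least a fixed positive amount. So the cost falls below $J(x^0)$ after finitely many periods, and (P) follows. \hfill$\blacksquare$

\end{document}
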